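\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{SPARSE ERROR CORRECTION WITH TOEPLITZ MATRICES:\\
A PROOF BY DIAGONAL DOMINANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Bai and Cho proved that $\ell_1$ minimization identifies a system
observed through a Gaussian Toeplitz matrix even when a constant fraction of
the outputs is corrupted arbitrarily. We give a short proof of their theorem.
Correlating the columns of the matrix with their signs produces a diagonally
dominant matrix, which controls all parameter vectors at once. The only
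probabilistic tool is the Chernoff bound for i.i.d.\ scalars. The proof gives
a closed-form threshold that covers every fraction allowed by the original
theorem. It also gives consistency when observation noise is present.
\end{abstract}

\section{Introduction}

A linear system with unknown parameters $\x\in\R^m$ is driven by i.i.d.\
$N(0,1)$ inputs $h_{2-m},\dots,h_n$. Its $n$ noiseless outputs form the
vector $H\x$, where
\begin{equation}\label{eq:H}
H_{ij}=h_{i+j-m},\qquad 1\le i\le n,\quad 1\le j\le m .
\end{equation}
This is a Toeplitz matrix, up to the order of its columns. We keep $m$ fixed
and let $n$ grow. The observation is
\[
\y=H\x+\e+\w,
\]
where $\e$ is a sparse vector of outliers and $\w$ is noise. The parameters
are estimated by solving
\begin{equation}\label{eq:lad}
\min_{\x'\in\R^m}\ \|\y-H\x'\|_1 .
\end{equation}

For matrices with independent Gaussian entries, Cand\`es and Tao \cite{CT}
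showed that \eqref{eq:lad} corrects a constant fraction of arbitrary errors.
Dwork, McSherry and Talwar \cite{DMT} found the sharp fraction
$0.239\ldots$; see also Karmalkar and Price \cite{KP}. Both \cite{DMT} and
\cite{KP} discretize the unit sphere by a net. For a given deterministic
matrix, Bako \cite{Bako} has computable sufficient conditions for recovery.

The rows of \eqref{eq:H} are dependent, and this case was treated by Xu, Bai
and Cho \cite{XBC}, with full details in \cite{XBClong}. For a fixed direction
$z$, they control $\|Hz\|_1$ by Gaussian concentration for Lipschitz
functions. For a fixed support of size $k$, they extract rows that are
independent of each other and of the corrupted rows, and apply a Chernoff
bound. They then take union bounds over the $\binom nk$ supports and over a
net of directions. Finally they expand an arbitrary direction as an infinite
series of net points. Theirs is the only earlier proof of the Toeplitz theorem
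that we know.

Our proof needs no net, no enumeration of supports, no extraction of rows and
no Lipschitz concentration. It works with the \emph{columns} of $H$, each of
which has independent entries. We exhibit $m^2+m$ sums of i.i.d.\ scalars,
none depending on the direction or on the support, such that recovery is
certain whenever these sums are near their means.

The ingredients are familiar. Looking at the largest coordinate of a vector is
the classical argument for diagonally dominant matrices \cite{Varah}. Haupt,
Bajwa, Raz and Nowak \cite{HBRN} used diagonal dominance of Toeplitz Gram
matrices to prove restricted isometry in $\ell_2$. To get an $\ell_1$ bound,
we replace one factor of the Gram matrix by its signs. Correlating a Gaussian
vector with a sign is a standard device in one-bit compressed sensing
\cite{PV}. Our bound on the largest entries of a column is the truncation
inequality behind the Rockafellar--Uryasev formula \cite{RU}.

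Section~\ref{sec:outliers} contains the whole proof of the main theorem.
Section~\ref{sec:noise} derives the other two recovery theorems of \cite{XBC}
from one of the same lemmas, and Section~\ref{sec:values} evaluates the
threshold.

\section{With Outliers Alone}\label{sec:outliers}

Let $\Phi$ be the standard normal distribution function, and put
\[
\beta_m=2\Bigl(1-\Phi\bigl(\sqrt{2\log(2m)}\bigr)\Bigr)>0 .
\]

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and $0<\beta<\beta_m$. There is $c_1>0$ such that, for all large
$n$, the following holds with probability at least $1-e^{-c_1n}$. For every
$\x\in\R^m$ and every $\e$ with at most $\beta n$ nonzero entries, $\x$ is the
unique solution of \eqref{eq:lad} with $\y=H\x+\e$.

In particular, $\beta$ may be any number in $(0,1)$ for which some $\mu>0$ and
$0<\delta<1$ satisfy
\begin{equation}\label{eq:old}
\begin{split}
&\beta\log\tfrac1\beta+(1-\beta)\log\tfrac1{1-\beta}
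+m\beta\Bigl[\log2+\tfrac{m\mu^2}{2}+\log\Phi(\mu\sqrt m)\Bigr]\\
&\quad+\Bigl(\tfrac1{2m-1}-\beta\Bigr)
\Bigl[\log2+\tfrac{\mu^2(1-\delta)^2}{2}
+\log\bigl(1-\Phi(\mu(1-\delta))\bigr)\Bigr]<0 .
\end{split}
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} With condition \eqref{eq:old}, this is Theorem~2.1
of \cite{XBC}. The condition plays no part in our recovery argument.
Lemma~\ref{lem:compare} serves only to check that it implies $\beta<\beta_m$.

\medskip
We start from the usual recovery criterion. If $\e$ has support $K$, the
triangle inequality on the coordinates in $K$ gives, for every $z\in\R^m$,
\begin{equation}\label{eq:criterion}
\|\y-H(\x+z)\|_1-\|\y-H\x\|_1=\|\e-Hz\|_1-\|\e\|_1
\ge\|Hz\|_1-2\|(Hz)_K\|_1 .
\end{equation}
Our plan is to bound both terms on the right by multiples of $\|z\|_\infty$.
To name the constants, let $g\sim N(0,1)$, define $\tau>0$ by
$P(|g|>\tau)=\beta$, and put
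\[
\kappa=E|g|=\sqrt{2/\pi},\qquad
T=E\bigl[|g|\,\mathbf 1_{|g|>\tau}\bigr]=\kappa e^{-\tau^2/2}.
\]
Then
\begin{equation}\label{eq:equiv}
\beta<\beta_m\iff\tau>\sqrt{2\log(2m)}\iff 2mT<\kappa .
\end{equation}

We use the Chernoff bound in the following form. Let $X_1,\dots,X_p$ be
independent copies of $X$, where $Ee^{\lambda X}<\infty$ for all real
$\lambda$. For each $\epsilon>0$ there is $c>0$, independent of $p$, with
\begin{equation}\label{eq:chernoff}
P\bigl(|X_1+\dots+X_p-p\,EX|>\epsilon p\bigr)\le2e^{-cp}.
\end{equation}
(This follows from Markov's inequality, since
$Ee^{\lambda(\pm(X-EX)-\epsilon)}<1$ for small $\lambda>0$.)

The first lemma is the key step. In this section we need it only for
$I=\{1,\dots,n\}$.

\begin{lemma}\label{lem:lower}
For each $\epsilon>0$ there is $c_2>0$ such that, for any fixed set $I$ of $p$
rows, with probability at least $1-2m^2e^{-c_2p}$,
\[
\|(Hz)_I\|_1\ge(\kappa-m\epsilon)\,p\,\|z\|_\infty
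\qquad\text{for all }z\in\R^m .
\]
\end{lemma}

\begin{proof}
With the convention $\sgn(0)=1$, define the $m\times m$ matrix
\[
A_{jl}=\sum_{i\in I}\sgn(H_{ij})H_{il}
=\sum_{i\in I}\sgn(h_{i+j-m})\,h_{i+l-m}.
\]
For $l=j$ the summands are independent copies of $|g|$. For $l\ne j$ they are
independent copies of $g$. Indeed, if $l>j$, the inputs preceding $h_{i+l-m}$
determine both its sign factor and all earlier summands, so conditionally on
these inputs the $i$th summand is $N(0,1)$. If $l<j$, the same holds with time
reversed.

By \eqref{eq:chernoff}, with the stated probability every entry of $A$ is
within $\epsilon p$ of its mean, which is $\kappa p$ on the diagonal and $0$
off it. On this event, given $z$, choose $j$ with $|z_j|=\|z\|_\infty$. Then
\[
\|(Hz)_I\|_1\ge\Bigl|\sum_{i\in I}\sgn(H_{ij})(Hz)_i\Bigr|
=\Bigl|\sum_{l=1}^mA_{jl}z_l\Bigr|
\ge(\kappa-m\epsilon)\,p\,\|z\|_\infty .\qedhere
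\]
\end{proof}

\begin{lemma}\label{lem:upper}
For each $\epsilon>0$ there is $c_3>0$ such that, with probability at least
$1-2me^{-c_3n}$,
\[
\|(Hz)_K\|_1\le m(T+\epsilon)\,n\,\|z\|_\infty
\qquad\text{for all }z\in\R^m\text{ and all }K\text{ with }|K|\le\beta n .
\]
\end{lemma}

\begin{proof}
Write $s_+=\max(s,0)$, so that $E(|g|-\tau)_+=T-\beta\tau$. Each column of $H$
has i.i.d.\ entries. By \eqref{eq:chernoff}, with the stated probability every
column $l$ satisfies
$\sum_{i=1}^n(|H_{il}|-\tau)_+\le(T-\beta\tau+\epsilon)n$. On this event,
whenever $|K|\le\beta n$,
\[
\sum_{i\in K}|H_{il}|\le\tau|K|+\sum_{i=1}^n(|H_{il}|-\tau)_+
\le(T+\epsilon)n .
\]
Multiply by $|z_l|$, sum over $l$ and use the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\beta\in(0,1)$ satisfies \eqref{eq:old}, then $2mT<\kappa$.
\end{lemma}

\begin{proof}
Let $L(s)=\log Ee^{s|g|}=\log2+s^2/2+\log\Phi(s)$. The two square brackets in
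\eqref{eq:old} are $L(a)>0$ and $L(-b)<0$, where $a=\mu\sqrt m\ge\mu$ and
$b=\mu(1-\delta)\le\mu$. Jensen's inequality, conditionally on $|g|>\tau$ and
on $|g|\le\tau$ respectively, gives $Ee^{a|g|}\ge\beta e^{aT/\beta}$ and
$Ee^{-b|g|}\ge(1-\beta)e^{-b(\kappa-T)/(1-\beta)}$. Taking logarithms,
\begin{align*}
U&:=\beta\log\tfrac1\beta+\beta L(a)\ge\mu T,\\
V&:=(1-\beta)\log\tfrac1{1-\beta}+(1-\beta)L(-b)\ge-\mu(\kappa-T).
\end{align*}
Put $r=1/(2m-1)$. Since $r\le1\le m$ and $r-\beta\le r(1-\beta)$, the left
side of \eqref{eq:old} is at least $U+rV$, term by term. Hence
$0>U+rV\ge r\mu(2mT-\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:equiv} we can choose $\epsilon>0$ with $3m\epsilon<\kappa-2mT$.
For any $0<c_1<\min(c_2,c_3)$ and all large $n$, the conclusions of
Lemmas~\ref{lem:lower} (with $p=n$) and \ref{lem:upper} hold together with
probability at least $1-e^{-c_1n}$. Then, for every $z\ne0$ and every $K$ with
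$|K|\le\beta n$,
\[
\|Hz\|_1-2\|(Hz)_K\|_1\ge(\kappa-2mT-3m\epsilon)\,n\,\|z\|_\infty>0 .
\]
By \eqref{eq:criterion}, $\x$ is the unique minimizer. The last assertion of
the theorem follows from Lemma~\ref{lem:compare} and \eqref{eq:equiv}.
\end{proof}

\section{With Outliers and Noise Together}\label{sec:noise}

When the errors do not depend on the input, the corrupted fraction may be
arbitrarily close to $1$.

\begin{theorem}\label{thm:noise}
Fix $m\ge1$, $t\ge0$ and $\alpha>0$. Let $\y=H\x+\e+\w$, where $\e+\w$ is
independent of $H$. Suppose that, with probability tending to $1$, at least
$\alpha n$ entries of $\e+\w$ have magnitude at most $t$. Then, with
probability tending to $1$, every solution $\hat\x$ of \eqref{eq:lad}
satisfies $\|\hat\x-\x\|_\infty\le4t/\kappa$.
\end{theorem}

\begin{proof}
Condition on a value of $u=\e+\w$ for which $I=\{i:|u_i|\le t\}$ has size
$p\ge\alpha n$. Put $z=\x-\hat\x$. The difference $|u_i+(Hz)_i|-|u_i|$ is at
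least $|(Hz)_i|-2t$ for $i\in I$, and at least $\sgn(u_i)(Hz)_i$ for
$i\notin I$. Since $\hat\x$ is a minimizer,
\[
0\ge\|u+Hz\|_1-\|u\|_1\ge\|(Hz)_I\|_1-2tp+\sum_{l=1}^mB_lz_l,
\qquad B_l=\sum_{i\notin I}\sgn(u_i)H_{il}.
\]
Take $\epsilon=\kappa/(4m)$. Each $B_l$ is a centered Gaussian variable of
variance at most $n$, so $P(|B_l|>\epsilon p)\le2e^{-\epsilon^2\alpha^2n/2}$.
By Lemma~\ref{lem:lower}, outside an event of probability at most
$2m^2e^{-c_2\alpha n}+2me^{-\epsilon^2\alpha^2n/2}$, every minimizer satisfies
\[
0\ge(\kappa-2m\epsilon)\,p\,\|z\|_\infty-2tp
=p\bigl(\tfrac\kappa2\|z\|_\infty-2t\bigr).
\]
The probability bound does not depend on $u$, so we may remove the
conditioning.
\end{proof}

If the hypothesis holds for every $t>0$ with some $\alpha(t)>0$, then
$\|\hat\x-\x\|_2\to0$ in probability, which is Theorem~3.1 of \cite{XBC}.
Taking $\w=0$, $t=0$ and $\alpha=1-\beta$ gives exact recovery from a fixed
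vector of at most $\beta n$ outliers, for any $\beta<1$. This is their
Theorem~2.6.

The independence assumption is implicit in \cite{XBC}, whose proof treats
$\e+\w$ as a constant when averaging over the input. It cannot be dropped.
Take $\w=0$, $v\ne0$ and $0<\beta<\beta_m$, and let $\e$ be $Hv$ with
$\lfloor\beta n\rfloor$ entries set to zero. By Theorem~\ref{thm:main}, the
minimizer is then $\x+v$ with high probability.

\section{Numerical Values of the Threshold}\label{sec:values}

Evaluating $\beta_m$ requires no optimization over $\mu$ and $\delta$. To
three decimal places:
\[
\begin{array}{c|ccccc}
m&1&2&3&5&10\\\hline
\beta_m&0.239&0.096&0.058&0.032&0.014
\end{array}
\]
As $m\to\infty$, the Gaussian tail asymptotics give
$\beta_m\sim1/\bigl(2m\sqrt{\pi\log(2m)}\bigr)$. For $m=1$ the entries of $H$
are independent, and $\beta_1$ is exactly the sharp constant of
\cite{DMT,KP}. For $m\ge2$ we do not claim that $\beta_m$ is sharp, since
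Lemma~\ref{lem:upper} bounds each column separately.

\end{document}
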